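# Eliminating a Cluster-Level Nonparametric Component from Marginal Logistic Models with a Common Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract:** The theory of generalized estimating equations for partial linear models assumes that the nonparametric functions are smooth and, often, that all clusters share one true correlation matrix. We ask how much of the first assumption is needed once the second is made. For logistic models whose nonparametric covariates are constant within clusters, a common correlation makes the law of a discordant pair free of the nonparametric part. Under positivity and design conditions, and for correlations above $-1/2$, the $p$ within-cluster coefficients can then be estimated at rate $\sqrt{p/n}$ with neither smoothness nor additivity. This holds if the correlation is known or if the coefficient vector is bounded away from zero, and in the latter case we obtain asymptotic normality when $p^2/n\to0$. For clusters of size two, fixed $p$ and unknown correlation, we find the minimax rate as a function of the signal size. Over $d$-Hölder functions of $q$ arbitrarily distributed covariates, $0\le d\le1$, its worst value is $n^{-(20d+q)/(24d+6q)}$ for $d<q/4$ and $n^{-1/2}$ otherwise. For paired responses and analytic models, we also give converses concerning the link, the association measure and the variance function.

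*Key words and phrases:* Clustered data, conditional likelihood, GEE, marginal regression, minimax rate, partial linear model.

## 1. Introduction

Binary outcomes are often recorded in clusters, such as the two eyes of a patient or repeated visits of a subject. Generalized estimating equations (GEE, Liang and Zeger (1986)) analyze such data through the first two moments only. Semiparametric versions were studied by Lin and Carroll (2001) and Cheng, Zhou and Huang (2014), and Wang (2011) allowed the number $p$ of linear covariates to grow with the number $n$ of clusters.

Lian, Liang and Wang (2014) combined these directions in the generalized additive partial linear model. Their spline GEE estimator requires additive functions with Hölder exponent above $1/2$, and $p^2/n\to0$ for consistency. For asymptotic normality they require $p^3/n\to0$ and smoothness of certain projections of the linear covariates. They also assume that the true correlation matrix is the same for all clusters. In their diabetic retinopathy example, the two covariates modeled nonparametrically, duration of diabetes and body mass index, belong to the patient. Refractive error and intraocular pressure, which enter linearly, belong to the eye.

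This setting suggests a question. *If the correlation is common and the nonparametric covariates are at the cluster level, how much smoothness is needed to estimate the within-cluster coefficients?*

For the identity and log links, a cluster-level term can be differenced out using the means alone (Wooldridge (1999); Goetgeluk and Vansteelandt (2008)). For the logit link, the standard device is conditional likelihood (Rasch (1960)). It assumes independence within clusters, and it is not robust to serial correlation (Kwak, Martin and Wooldridge (2023)). Chamberlain (2010) showed that, for two independent responses and bounded covariates, identification is special to the logit link. Bonhomme (2012) developed the general search for moment restrictions that are free of cluster effects.

The closest earlier work is that of Magnac (2004). He characterized the dependent shocks in a two-period threshold model for which the sum of the responses is sufficient for the cluster effect. Our starting point is that the GEE moment assumptions with a common correlation already imply this kind of sufficiency for every pair of responses. The calculation is elementary and uses the familiar cell probabilities of Bahadur (1961) and Prentice (1988), but we have not seen this consequence recorded.

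We use it to answer the question, under the positivity, correlation and design conditions of Section 3.

1. If the correlation is known, or the coefficient vector is bounded away from zero, no smoothness is needed. The rate is $\sqrt{p/n}$ whenever $p/n\to0$, whatever the number of cluster-level covariates.
2. If the correlation is unknown and the coefficients may be small, smoothness matters, but only as a means of learning the correlation. For pairs, fixed $p$ and Hölder exponents at most one, we obtain matching upper and lower bounds. With one nonparametric covariate, uniform root-$n$ estimation is possible exactly when the exponent is at least $1/4$. With no smoothness, the minimax rate is $n^{-1/6}$.

The second result borrows two ideas from variance estimation in nonparametric regression. One is covariate matching (Müller, Schick and Wefelmeyer (2003)). The other is a least favorable design supported on separated cells (Shen, Gao, Witten and Han (2020)).

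Section 2 introduces the model and the estimators, and Section 3 gives their properties. Section 4 examines other marginal models. Section 5 discusses the limits of the results, and Section 6 contains the proofs.

## 2. Estimation Procedures

We observe $n$ independent copies of $(\mathbf W,\mathbf X,\mathbf Y)$, whose law may depend on $n$. Here $\mathbf Y\in\{0,1\}^m$ with $m\ge2$ fixed, $\mathbf X=(\mathbf X_1,\ldots,\mathbf X_m)$ with $\mathbf X_j\in R^p$, and $\mathbf W$ collects all cluster-level covariates. With $\mathbf Z=(\mathbf W,\mathbf X)$, the model is

$$
\operatorname{logit}P(Y_j=1|\mathbf Z)=\theta_j=\alpha(\mathbf W)+\mathbf X_j^T\boldsymbol\beta_0,\qquad \operatorname{corr}(Y_j,Y_k|\mathbf Z)=\rho_{jk}. \tag{2.1}
$$

The matrix $\mathbf R_0=(\rho_{jk})$ does not depend on $\mathbf Z$. The function $\alpha$ is measurable and includes the intercept. Associations of order three and higher are unspecified. Write $\mu_j=E(Y_j|\mathbf Z)$, $\sigma_j^2=\mu_j(1-\mu_j)$, $S_{jk}=Y_j-Y_k$ and $\mathbf D_{jk}=\mathbf X_j-\mathbf X_k$.

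**Proposition 2.1.** *Assume (2.1) and fix $j<k$ with $\rho=\rho_{jk}<1$. Let $\delta=\mathbf D_{jk}^T\boldsymbol\beta_0$, $\zeta=(\theta_j+\theta_k)/2$ and $\kappa=\sigma_j\sigma_k$. The cell probabilities of $(Y_j,Y_k)$ given $\mathbf Z$ are*

$$
P_{10}=\kappa(e^{\delta/2}-\rho),\quad P_{01}=\kappa(e^{-\delta/2}-\rho),\quad P_{11}=\kappa(e^{\zeta}+\rho),\quad P_{00}=\kappa(e^{-\zeta}+\rho), \tag{2.2}
$$

*and $1/\kappa=2\cosh\zeta+2\cosh(\delta/2)$. In particular,*

$$
E(S_{jk}|\mathbf Z,S_{jk}\ne0)=h(\delta,\rho),\qquad h(\delta,r)=\frac{\sinh(\delta/2)}{\cosh(\delta/2)-r}. \tag{2.3}
$$

The function $\alpha$ does not appear in (2.3). The log odds of the two discordant outcomes are $\delta/(1-\rho)+O(\delta^3)$, whereas ordinary conditional logistic regression takes them to be $\delta$. The factor $1-\rho$ agrees with the attenuation formula of Neuhaus, Kalbfleisch and Hauck (1991).

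Let $\vartheta=(\boldsymbol\beta,(r_{jk})_{j<k})$, with true value $\vartheta_0$, and let $h_{ijk}(\vartheta)=h(\mathbf D_{ijk}^T\boldsymbol\beta,r_{jk})$, where $i$ indexes clusters. For a large constant $M$, let $\Theta$ be the set on which $\|\boldsymbol\beta\|\le2M$ and every $r_{jk}$ lies in $\mathcal R=[-1/2+1/M,\,1-1/M]$. The *discordant-pair estimator* $\widehat\vartheta$ minimizes

$$
Q(\vartheta)=\sum_{i=1}^n\sum_{j<k}S_{ijk}^2\{S_{ijk}-h_{ijk}(\vartheta)\}^2
$$

over $\Theta$. An interior minimizer solves $\sum_i\boldsymbol\psi_i(\vartheta)=0$, where

$$
\boldsymbol\psi_i=\sum_{j<k}S_{ijk}^2(S_{ijk}-h_{ijk})\nabla h_{ijk}.
$$

The sandwich matrix is $\widehat{\boldsymbol\Sigma}=\widehat{\mathcal H}^{-1}\widehat{\mathcal M}\widehat{\mathcal H}^{-1}$. Here $\widehat{\mathcal H}$ and $\widehat{\mathcal M}$ are the averages over $i$ of $\sum_{j<k}S_{ijk}^2\nabla h_{ijk}\nabla h_{ijk}^T$ and $\boldsymbol\psi_i\boldsymbol\psi_i^T$, evaluated at $\widehat\vartheta$.

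When $\boldsymbol\beta_0$ is small, discordant pairs determine little more than $\boldsymbol\beta_0/(1-\rho)$. Our second estimator obtains further information on $\rho$ by comparing clusters. Let $m=2$ and $\mathbf W\in[0,1]^q$, and drop the subscripts $jk$. For a candidate $(\boldsymbol\beta,r)$, put $\nu=(\mathbf X_1+\mathbf X_2)^T\boldsymbol\beta/2$, $\lambda=\cosh(\mathbf D^T\boldsymbol\beta/2)$, and

$$
T_0=\frac{S^2}{2(\lambda-r)},\qquad T_+=e^{-\nu}(Y_1Y_2-rT_0),\qquad T_-=e^{\nu}\{(1-Y_1)(1-Y_2)-rT_0\}.
$$

At $\vartheta_0$, (2.2) shows that their conditional means are $\kappa$, $\kappa e^{\alpha}$ and $\kappa e^{-\alpha}$. If primes refer to a second cluster, then

$$
T_+T_-'+T_-T_+'-2T_0T_0' \tag{2.4}
$$

has conditional mean $2\kappa\kappa'\{\cosh(\alpha-\alpha')-1\}$. This is of second order in $\alpha-\alpha'$, however different $\mathbf X$ and $\mathbf X'$ may be.

Given a smoothness exponent $d>0$, let $d_*=\min(d,q/4)$. Divide $[0,1]^q$ into $J=\lceil n^{2/(4d_*+q)}\rceil^q$ equal cubes, and let $K=\lfloor n^2/(128J)\rfloor$. Go through the clusters in order, matching each to an earlier unmatched cluster in the same cube when there is one, and stop after $K$ matches. Let $U(\vartheta)$ be the average of (2.4) over these matches. Set $U=0$ if fewer than $K$ matches are found, or if $d=0$. The *matched estimator* $\widetilde\vartheta=(\widetilde{\boldsymbol\beta},\widetilde r)$ minimizes $Q+KU^2$ over $\Theta$.

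## 3. Main Theoretical Results

We use the following conditions. In (A2) and (A3), $\mathbf D$ stands for each $\mathbf D_{jk}$.

(A1) $P(\mathbf Y=\mathbf y|\mathbf Z)\ge1/M$ for all $\mathbf y\in\{0,1\}^m$. Also $\|\boldsymbol\beta_0\|\le M$, and $-1/2+2/M\le\rho_{jk}\le1-2/M$ for $j<k$.

(A2) $\|\mathbf X_j\|\le M\sqrt p$. For every unit vector $\mathbf u$, $E(\mathbf D^T\mathbf u)^2\ge1/M$ and $E(\mathbf D^T\mathbf u)^4\le M$.

(A3) There is a unit vector $\mathbf v$ with $\boldsymbol\beta_0=\|\boldsymbol\beta_0\|\mathbf v$ such that $\mathbf D^T\mathbf v$ has a density that is at most $M$ everywhere and at least $1/M$ on $[-1/M,1/M]$. Moreover, $E\{\mathbf D^T\mathbf w-f(\mathbf D^T\mathbf v)\}^2\ge\|\mathbf w\|^2/M$ for all $\mathbf w\perp\mathbf v$ and all odd measurable $f$.

**Remark 3.1.** Condition (A1) keeps the linear predictors bounded and the correlations inside their feasible range. Condition (A3) is an identifiability condition of single-index type. Conditions (A2) and (A3) hold for growing $p$ if, for example, the entries of $\mathbf X$ are independent and uniform on $[-1,1]$ and $\boldsymbol\beta_0$ has a bounded number of nonzero entries. None of the conditions requires smoothness of $\alpha$ or of the law of $\mathbf X$ given $\mathbf W$.

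All stochastic orders below are uniform over the laws that satisfy the stated conditions.

**Theorem 3.1.** (Estimation without smoothness) *Suppose that (2.1), (A1) and (A2) hold and that $p/n\to0$.*

*(i) If $\mathbf R_0$ is known and $Q$ is minimized with $r_{jk}=\rho_{jk}$, then $\|\widehat{\boldsymbol\beta}-\boldsymbol\beta_0\|=O_p(\sqrt{p/n})$.*

*(ii) If $\mathbf R_0$ is unknown, (A3) holds and $\|\boldsymbol\beta_0\|\ge1/M$, then $\|\widehat\vartheta-\vartheta_0\|=O_p(\sqrt{p/n})$. If also $p^2/n\to0$, then for any sequence of unit vectors $\mathbf a$,*

$$
\sqrt n\,\mathbf a^T(\widehat\vartheta-\vartheta_0)\big/(\mathbf a^T\widehat{\boldsymbol\Sigma}\mathbf a)^{1/2}\to N(0,1)
$$

*in distribution.*

**Remark 3.2.** The rate contains no approximation error and no spline dimension, and $p$ counts only the within-cluster covariates. The growth conditions $p/n\to0$ and $p^2/n\to0$ replace $p^2/n\to0$ and $p^3/n\to0$ in Lian, Liang and Wang (2014). The other assumptions of the two papers are not nested.

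We next remove the lower bound on $\|\boldsymbol\beta_0\|$. Let $m=2$, and fix $p$, $q$ and $d\in[0,1]$. Let $\mathcal P_d$ consist of the laws that satisfy (2.1) and (A1)–(A3), with $\mathbf W\in[0,1]^q$ and

$$
|\alpha(\mathbf w)-\alpha(\mathbf w')|\le M\|\mathbf w-\mathbf w'\|^d\qquad\text{for }\mathbf w\ne\mathbf w'.
$$

For $d=0$ this only bounds the oscillation of $\alpha$. Let $\mathcal P_d(t)$ be the subclass with $t/2\le\|\boldsymbol\beta_0\|\le t$, and define

$$
\epsilon_n=\max\{n^{-4d/(4d+q)},n^{-1/2}\},\qquad r_n(t)=n^{-1/2}+\min\{t\epsilon_n,\ n^{-1/2}t^{-2}\}.
$$

**Theorem 3.2.** (Minimax rate with unknown correlation)

*(i) Uniformly over $\mathcal P_d$, $\|\widetilde{\boldsymbol\beta}-\boldsymbol\beta_0\|=O_p\{r_n(\|\boldsymbol\beta_0\|)\}$.*

*(ii) If $M$ is large enough, there is $c>0$ such that, for all large $n$ and all $t\in[n^{-1/2},1]$,*

$$
\inf_{\overline{\boldsymbol\beta}}\ \sup_{P\in\mathcal P_d(t)}P\{\|\overline{\boldsymbol\beta}-\boldsymbol\beta_0\|\ge c\,r_n(t)\}\ge1/4,
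$$

*where the infimum is over all estimators.*

*Consequently, the minimax rate over $\mathcal P_d$ is $n^{-(20d+q)/(24d+6q)}$ if $d<q/4$, and $n^{-1/2}$ if $d\ge q/4$.*

**Remark 3.3.** The ratio $\boldsymbol\beta_0/(1-\rho)$ is always estimated at the root-$n$ rate. At signal size $t$, an error in $\rho$ is multiplied by $t$. There are two sources of information on $\rho$. The cubic term of (2.3) gives accuracy $n^{-1/2}t^{-3}$, and matching gives accuracy $\epsilon_n$, which is the rate for variance estimation in Shen et al. (2020). The theorem shows that no estimator of $\boldsymbol\beta_0$ improves on using the better of the two. The hardest signals have size $t=(\sqrt n\epsilon_n)^{-1/3}$.

## 4. Other Marginal Models

We now ask which features of (2.1) make the elimination possible. Consider the paired design in which $\mathbf W$ is uniform on $[0,1]$ and

$$
\theta_1=a+\delta/2,\qquad\theta_2=a-\delta/2,\qquad a=\alpha(\mathbf W).
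$$

Only $\delta$ and $\alpha$ are unknown. Under (2.1) and (A1), Theorem 3.1(i) gives a root-$n$ estimator of $\delta$.

Fix a bounded open interval $I$. We say that $\delta$ is *not estimable at* $\delta_0$ if, for every $\delta_1\ne\delta_0$ close enough to $\delta_0$, no estimator is consistent uniformly over $\delta\in\{\delta_0,\delta_1\}$ and all step functions $\alpha:[0,1]\to I$.

**Theorem 4.1.** (Binary responses)

*(i) Let the margins be logistic and $\delta_0\ne0$. Let the correlation be a continuous function $\rho(a,\delta)$ that is feasible and real-analytic in $a\in R$ for $\delta$ near $\delta_0$. If $\rho(\cdot,\delta_0)$ is not constant, then $\delta$ is not estimable at $\delta_0$.*

*(ii) Let the correlation be a constant $\rho\in[0,1)$, and let the margins be $F(\theta_j)$ for a real-analytic distribution function $F$. If $F$ is not logistic up to location and scale, then $\delta$ is not estimable at any sufficiently small $\delta_0\ne0$.*

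Part (i) applies to a constant odds ratio other than one, since the correlation is then nonzero and tends to zero as $a\to-\infty$. Pearson correlation has well-known drawbacks for binary data (Chaganty and Joe (2004)). For the present purpose, however, it is the quantity that must be held constant. Part (ii) is an analogue of the theorem of Chamberlain (2010) for correlated responses.

Now let the responses be real-valued, with means $\mu(\theta_j)$, variances $\phi\dot\mu(\theta_j)$ and constant correlation $\rho$, where $\phi$ and $\rho$ are known. Assume that $\mu$ is real-analytic with $\dot\mu>0$ near the closure of $I$. Define the variance function by $\dot\mu=V(\mu)$.

**Theorem 4.2.** (General variance functions)

*(i) Let $V(x)=v_0+v_1x+v_2x^2$. Let $s$ solve $s''=(v_1^2/4-v_0v_2)s$ with $s(0)=0$ and $s'(0)=1$. Then*

$$
\{s'(\delta)+v_2\phi\rho\}(Y_1-Y_2)-s(\delta)\{v_0+v_1(Y_1+Y_2)/2+v_2Y_1Y_2\} \tag{4.1}
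$$

*has conditional mean zero for every $a$. If the responses have bounded fourth moments and $1+v_2\phi\rho s'(\delta_0)\ne0$, then $\delta$ is root-$n$ estimable near $\delta_0$, uniformly over measurable $\alpha:[0,1]\to I$.*

*(ii) Suppose that $V$ is not a polynomial of degree at most two. Then, for every sufficiently small $\delta_0\ne0$ and almost every $(\phi,\rho)\in(0,\infty)\times(-1,1)$, there is a submodel with these moments and bounded responses in which $\delta$ is not estimable at $\delta_0$.*

The variance functions singled out are the quadratic ones of Morris (1982). For $v_2=0$, (4.1) reduces to the classical differencing equations.

## 5. Conclusions and Discussions

A common correlation matrix is usually treated as a convenience in GEE theory. In the logistic model it is strong enough to remove an arbitrary cluster-level nonparametric component. Since $\mathbf W$ is not used in $Q$, Theorem 3.1 also applies when $\mathbf W$ is unobserved, provided that (2.1) holds conditionally on it.

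There is a price. Our estimators rely on the correlation being common, whereas ordinary GEE remains unbiased when it is not. Covariates that vary within a cluster must enter linearly, and cluster-level effects are not estimated. The criteria need not be convex, and the matched estimator uses $d$. We have not studied computation, efficiency or finite-sample behavior.

The upper bound in Theorem 3.2 covers additive functions, but we do not claim that it is sharp for them when $q>1$. The lower bound uses a design in which the density of $\mathbf W$ vanishes on part of the cube and $\mathbf X$ depends on $\mathbf W$. Faster rates may be possible for more regular designs. Exponents $d>1$, which matter only when $q>4$, are not treated. Finally, Section 4 concerns pairs. With three or more independent responses, some other links also admit elimination (Davezies, D'Haultfœuille and Mugnier (2023)).

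## 6. Proofs

Positive constants $c$ and $C$ may change from line to line. They depend only on $M$ and $m$, and also on $p,q,d$ when these are fixed. We write $t=\|\boldsymbol\beta_0\|$, except in the lower bound, and $\|\cdot\|_k$ for the $L^k$ norm.

**Proof of Proposition 2.1.**

We have $\mu_j=\sigma_je^{\theta_j/2}$ and $1-\mu_j=\sigma_je^{-\theta_j/2}$. Each cell probability is the product of its margins, plus $\rho\kappa$ for a concordant cell and minus $\rho\kappa$ for a discordant one. This gives (2.2). Summing the four cells gives $\kappa$, and $(P_{10}-P_{01})/(P_{10}+P_{01})=h(\delta,\rho)$. □

**Two Preliminary Lemmas.**

For one pair $j<k$, put

$$
\boldsymbol\gamma=\frac{\boldsymbol\beta}{1-r},\qquad\boldsymbol\gamma_0=\frac{\boldsymbol\beta_0}{1-\rho},\qquad\Delta_{jk}=\|\boldsymbol\gamma-\boldsymbol\gamma_0\|+t^3|r-\rho|.
$$

Let $\Delta(\vartheta)=\sum_{j<k}\Delta_{jk}$, which is bounded on $\Theta$. Since $\boldsymbol\beta-\boldsymbol\beta_0=(1-r)(\boldsymbol\gamma-\boldsymbol\gamma_0)+(\rho-r)\boldsymbol\gamma_0$,

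$$
\|\boldsymbol\beta-\boldsymbol\beta_0\|\le C\|\boldsymbol\gamma-\boldsymbol\gamma_0\|+Ct|r-\rho|. \tag{6.1}
$$

Write $h=\tanh(\delta/2)/\{1-r\operatorname{sech}(\delta/2)\}$. This shows that $h$ and each of its derivatives are bounded on $R\times\mathcal R$, and that $\partial_\delta h=O(e^{-|\delta|/2})$. The function $H(g,r)=h\{(1-r)g,r\}$ is odd in $g$, and $\partial_gH(0,r)=1/2$ for every $r$. Hence

$$
|\partial_gH|\le C,\qquad|\partial_rH|\le C\min(1,|g|^3). \tag{6.2}
$$

Both lemmas assume (2.1), (A1), (A2) and one of the following:

(a) $\Theta$ is restricted to $r_{jk}=\rho_{jk}$;

(b) (A3) holds and $t\ge1/M$;

(c) (A3) holds and $p$ is fixed.

**Lemma 6.1.** *For each pair, $E\{h(\mathbf D^T\boldsymbol\beta,r)-h(\mathbf D^T\boldsymbol\beta_0,\rho)\}^2\ge c\Delta_{jk}^2$ on $\Theta$.*

*Proof.* The equation $h(\delta,r)=\tanh y$ is equivalent to $\sinh(y-\delta/2)=r\sinh y$. So for $z=\tanh y$, the equation $H(g,r)=z$ has the unique solution

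$$
G(z,r)=\frac{2\{y-\operatorname{arsinh}(r\sinh y)\}}{1-r}=2y-\frac{r(1+r)}3y^3+O(y^5). \tag{6.3}
$$

The function $G$ is smooth, and it is Lipschitz on $|z|\le1-1/M$.

Let $g_0=\mathbf D^T\boldsymbol\gamma_0$. By (A1) and (2.3), $g_0$ lies in $\{g:|H(g,\rho)|\le1-2/M\}$. By (6.3) and (6.2), this set is a bounded symmetric interval that contains a fixed neighborhood of zero. On it define $f(g)=G\{H(g,\rho),r\}-g$, and put $f=0$ elsewhere. On this interval $f$ is odd in $g$, smooth in $(g,r,\rho)$, and zero when $r=\rho$. Its fifth derivative in $g$ is therefore $O(|r-\rho|)$, and (6.3) gives

$$
f(g)=(\rho-r)\{(1+r+\rho)g^3/24+O(|g|^5)\},\qquad 1+r+\rho\ge3/M. \tag{6.4}
$$

Put $\xi=\mathbf D^T(\boldsymbol\gamma-\boldsymbol\gamma_0)-f(g_0)=\mathbf D^T\boldsymbol\gamma-G\{H(g_0,\rho),r\}$. Either $|H(\mathbf D^T\boldsymbol\gamma,r)-H(g_0,\rho)|>1/M$, or the Lipschitz bound for $G$ applies. In both cases

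$$
|H(\mathbf D^T\boldsymbol\gamma,r)-H(g_0,\rho)|\ge c\min(1,|\xi|). \tag{6.5}
$$

We claim that

$$
c\Delta_{jk}\le\|\xi\|_2\le\|\xi\|_4\le C\Delta_{jk}. \tag{6.6}
$$

In case (a), $f=0$ and the claim follows from (A2). In cases (b) and (c), $|g_0|\le Ct$, so the upper bound follows from (6.4) and (A2).

For the lower bound, write $\boldsymbol\gamma-\boldsymbol\gamma_0=b\mathbf v+\mathbf w$ with $\mathbf w\perp\mathbf v$. Condition (A3) gives $\|\mathbf w\|\le C\|\xi\|_2$, and then (A2) gives $\|b\mathbf D^T\mathbf v-f(g_0)\|_2\le C\|\xi\|_2$. Restrict this norm to $|\mathbf D^T\mathbf v|\le\eta$ for a small $\eta$. The lower bound on the density, (6.4), and the linear independence of $x$ and $x^3$ on $[-1,1]$ give

$$
|b|\eta+t^3|r-\rho|\eta^3\le C\eta^{-1/2}\|\xi\|_2+Ct^3|r-\rho|\eta^5.
$$

For a small enough fixed $\eta$, the last term is absorbed on the left. This proves (6.6).

The Paley–Zygmund inequality now gives $P(|\xi|\ge c\Delta_{jk})\ge c$. Since $\Delta_{jk}\le C$, the lemma follows from (6.5). □

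We use the following contraction inequality of Maurer (2016). Suppose that real functions $F_i$ and vector functions $\Phi_i$ on a countable set satisfy $|F_i(x)-F_i(x')|\le\|\Phi_i(x)-\Phi_i(x')\|$. Then, for independent random signs $e_i$ and $e_{il}$,

$$
E\sup_x\sum_ie_iF_i(x)\le\sqrt2\,E\sup_x\sum_{i,l}e_{il}\Phi_{il}(x). \tag{6.7}
$$

We apply it to $\pm F_i$ after symmetrization, conditionally on the data. Our functions are continuous and vanish at $\vartheta_0$, so this also bounds the supremum of the absolute value.

**Lemma 6.2.** *For some $c>0$, $\sup_{\vartheta\in\Theta}[cn\Delta(\vartheta)^2-\{Q(\vartheta)-Q(\vartheta_0)\}]=O_p(p)$.*

*Proof.* By (2.3), (A1) and Lemma 6.1,

$$
E\{Q(\vartheta)-Q(\vartheta_0)\}=n\sum_{j<k}E\,S_{1jk}^2\{h_{1jk}(\vartheta)-h_{1jk}(\vartheta_0)\}^2\ge c_1n\Delta(\vartheta)^2.
$$

Let $\mathbb G(\vartheta)$ be $Q(\vartheta)-Q(\vartheta_0)$ minus its mean. Fix a pair and $0<u\le\sup_\Theta\Delta$. On $\{\Delta_{jk}\le u\}$, (6.2) gives

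$$
|H(\mathbf D^T\boldsymbol\gamma,r)-H(\mathbf D^T\boldsymbol\gamma',r')|\le C|\mathbf D^T(\boldsymbol\gamma-\boldsymbol\gamma')|+C(t^3+u)|r-r'|.
$$

Indeed, $r=r'$ in case (a), $t^3\ge c$ in case (b), and $|\mathbf D^T\boldsymbol\gamma'|^3\le C(t+u)^3\le C(t^3+u)$ in case (c). On the same set, $(t^3+u)|r-\rho|\le3u$.

Since $H$ is bounded, the squared loss is Lipschitz in $H$. Apply (6.7) with $\Phi_i=C(\mathbf D_i^T(\boldsymbol\gamma-\boldsymbol\gamma_0),\,(t^3+u)(r-\rho))$. Using $E\|\sum_ie_i\mathbf D_i\|\le C\sqrt{np}$ and summing over pairs, we get

$$
E\sup_{\Delta\le u}|\mathbb G|\le Cu\sqrt{np}.
$$

This bound then holds for larger $u$ as well.

Let $u_l=2^lA\sqrt{p/n}$. By Markov's inequality, with probability at least $1-C/A$ we have $\sup_{\Delta\le u_l}|\mathbb G|\le c_1nu_l^2/8$ for all $l\ge0$. On this event,

$$
Q(\vartheta)-Q(\vartheta_0)\ge c_1n\Delta(\vartheta)^2/2-c_1A^2p/8
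$$

throughout $\Theta$. □

**Proof of Theorem 3.1.**

Since $Q(\widehat\vartheta)\le Q(\vartheta_0)$, both rates follow from Lemma 6.2 and (6.1). It remains to prove normality.

Let $\mathcal H$ and $\mathcal M$ be the population versions of $\widehat{\mathcal H}$ and $\widehat{\mathcal M}$ at $\vartheta_0$. Their eigenvalues are bounded above by (A2). Letting $\vartheta\to\vartheta_0$ along a line in Lemma 6.1 gives $\lambda_{\min}(\mathcal H)\ge c$.

For a unit vector $\mathbf b$, put $w_{jk}=\mathbf b^T\nabla h_{jk}(\vartheta_0)$. Given $\mathbf Z$,

$$
\mathbf b^T\boldsymbol\psi(\vartheta_0)=\sum_{j<k}w_{jk}\{Y_j-Y_k-h_{jk}(Y_j+Y_k-2Y_jY_k)\}
$$

is a multilinear polynomial in which $Y_jY_k$ has coefficient $2w_{jk}h_{jk}$. By (A1) and the equivalence of norms on such polynomials,

$$
\mathbf b^T\mathcal M\mathbf b\ge c\sum_{j<k}Ew_{jk}^2h_{jk}^2.
$$

We have $\sum Ew_{jk}^2\ge\mathbf b^T\mathcal H\mathbf b\ge c$ and $Ew_{jk}^4\le C$. Also $P(|h_{jk}|\le\eta)\le C\eta$, by (6.3), (A3) and $t\ge1/M$. The Cauchy–Schwarz inequality gives $\sum Ew_{jk}^2h_{jk}^2\ge\eta^2(c-C\sqrt\eta)$. Taking $\eta$ small shows that $\lambda_{\min}(\mathcal M)\ge c$.

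Now take $\mathbf b=\mathcal H^{-1}\mathbf a$. Let $\mathbf b_1$ be its first $p$ coordinates and let $L=1+\sum_{j<k}|\mathbf D_{jk}^T\mathbf b_1|$, so that $EL^4\le C$. As a function of $(\mathbf D_{jk}^T\boldsymbol\beta,r_{jk})_{j<k}$, $\mathbf b^T\boldsymbol\psi(\vartheta)$ has first and second derivatives bounded by $CL$. Taylor's theorem, (2.3) and (A2) give

$$
E\,\mathbf b^T\boldsymbol\psi(\vartheta)=-\mathbf a^T(\vartheta-\vartheta_0)+O(\|\vartheta-\vartheta_0\|^2).
$$

Let $P_n$ be the empirical measure. Applying (6.7) with $\Phi_i=CL_i(\mathbf D_{ijk}^T(\boldsymbol\beta-\boldsymbol\beta_0),\,r_{jk}-\rho_{jk})_{j<k}$ gives

$$
E\sup_{\|\vartheta-\vartheta_0\|\le u}|(P_n-P)\mathbf b^T\{\boldsymbol\psi(\vartheta)-\boldsymbol\psi(\vartheta_0)\}|\le Cu\sqrt{p/n}.
$$

With probability tending to one, $\widehat\vartheta$ is interior and $P_n\boldsymbol\psi(\widehat\vartheta)=0$. The last two displays and the rate then yield

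$$
\mathbf a^T(\widehat\vartheta-\vartheta_0)=P_n\mathbf b^T\boldsymbol\psi(\vartheta_0)+O_p(p/n).
$$

The remainder is $o_p(n^{-1/2})$. The summands have mean zero, bounded fourth moments and variance $\mathbf b^T\mathcal M\mathbf b\ge c$, so Lyapunov's theorem applies.

Finally, the summands of $\widehat{\mathcal H}$ and $\widehat{\mathcal M}$ have Frobenius norm at most $Cp$. At $\vartheta_0$, their averages therefore differ from $\mathcal H$ and $\mathcal M$ by $O_p(p/\sqrt n)=o_p(1)$. For the same reason, $P_n\mathbf D\mathbf D^T$ has operator norm $O_p(1)$. Replacing $\vartheta_0$ by $\widehat\vartheta$ changes the scalar coefficients in the summands by at most $C\sqrt p\|\widehat\vartheta-\vartheta_0\|=o_p(1)$, uniformly in $i$. Thus $\widehat{\boldsymbol\Sigma}-\mathcal H^{-1}\mathcal M\mathcal H^{-1}=o_p(1)$ in operator norm, and the result follows. □

**Proof of Theorem 3.2(i).**

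If $d=0$, then $U=0$ and $\epsilon_n=1$. The result follows from Lemma 6.2, (6.1) and $|\widetilde r-\rho|\le2$. So let $d>0$. Then $J\ge n$ and $K\asymp\epsilon_n^{-2}\to\infty$, and matched clusters satisfy $(\alpha-\alpha')^2\le C\epsilon_n$.

We first show that $K$ matches are found with probability tending to one. Call a cube heavy if its probability is at least $1/(2J)$. The heavy cubes have total probability at least $1/2$. So, with probability tending to one, at least $n/8$ of the first $\lfloor n/2\rfloor$ clusters fall in heavy cubes.

While fewer than $K\le n/128$ matches have been made, at least $n/16$ of these clusters are unmatched, and they occupy distinct cubes. Each later cluster is then matched with conditional probability at least $n/(32J)$. A binomial variable with $\lceil n/2\rceil$ trials and this success probability has mean at least $2K$. It therefore exceeds $K$ with probability tending to one, which proves the claim.

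Condition on all the $\mathbf Z_i$. The $K$ terms of $U$ are then independent, and they and their first derivatives are bounded on $\Theta$. Let $\overline U(r)$ be the conditional mean of $U(\boldsymbol\beta_0,r)$. The inequality $\sup_{\mathcal R}|F|\le|F(0)|+\int_{\mathcal R}|F'|$, applied to their difference, gives

$$
\sup_{r\in\mathcal R}|U(\boldsymbol\beta_0,r)-\overline U(r)|=O_p(K^{-1/2})=O_p(\epsilon_n). \tag{6.8}
$$

At $(\boldsymbol\beta_0,r)$, put $x=(\rho-r)/(\lambda-r)$. By (2.2),

$$
E(T_0|\mathbf Z)=\kappa(1-x),\qquad E(T_\pm|\mathbf Z)=\kappa(e^{\pm\alpha}+\lambda xe^{\mp\nu}).
$$

The conditional mean of (2.4) is therefore $2\kappa\kappa'$ times

$$
\{\cosh(\alpha-\alpha')-1\}+x\{1+\lambda\cosh(\alpha'+\nu)\}+x'\{1+\lambda'\cosh(\alpha+\nu')\}+xx'\{\lambda\lambda'\cosh(\nu-\nu')-1\}.
$$

The first term is $O(\epsilon_n)$. The next two have the sign of $\rho-r$ and absolute value at least $c|\rho-r|$. The last is $O(t^2|\rho-r|^2)$. Also $c\le\kappa\le1$ by (A1). Hence $|\overline U(\rho)|\le C\epsilon_n$, and for a small constant $t_0$,

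$$
|\overline U(r)|\ge c|r-\rho|-C\epsilon_n\qquad\text{when }t\le t_0. \tag{6.9}
$$

In particular, $KU(\vartheta_0)^2=O_p(1)$. The definition of $\widetilde\vartheta$ and Lemma 6.2 now give $cn\Delta(\widetilde\vartheta)^2+KU(\widetilde\vartheta)^2=O_p(1)$. That is,

$$
\|\widetilde{\boldsymbol\gamma}-\boldsymbol\gamma_0\|+t^3|\widetilde r-\rho|=O_p(n^{-1/2}),\qquad U(\widetilde\vartheta)=O_p(\epsilon_n). \tag{6.10}
$$

If $t>t_0$, then (6.1) and (6.10) give the rate $n^{-1/2}$. If $t\le t_0$, then (6.1) and (6.8)–(6.10) give

$$
c|\widetilde r-\rho|\le O_p(\epsilon_n)+C\|\widetilde{\boldsymbol\beta}-\boldsymbol\beta_0\|\le O_p(\epsilon_n)+Ct_0|\widetilde r-\rho|.
$$

After decreasing $t_0$ if necessary, $|\widetilde r-\rho|=O_p(\epsilon_n)$. With (6.10), this gives $t|\widetilde r-\rho|=O_p\{\min(t\epsilon_n,n^{-1/2}t^{-2})\}$. Substitution in (6.1) completes the proof. □

**Proof of Theorem 3.2(ii).**

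Let $N=\lceil n^{2/(4d+q)}\rceil$, and divide $[0,1]^q$ into $N^q$ equal cubes. Let $\mathbf W$ be uniform on the union of the concentric cubes of side $1/(2N)$. Let $x$ be the first coordinate of $\mathbf W$ within its small cube, rescaled to $[-1,1]$.

Take $\mathbf X_1=-\mathbf X_2=\mathbf D/2$, where $D_1=x$ and the other coordinates of $\mathbf D$ are independent uniform variables on $[-1,1]$, independent of $\mathbf W$. For coefficient vectors along the first axis $\mathbf e_1$, (A2) and (A3) hold when $M$ is large.

For a small constant $c_0$, put

$$
\eta=c_0\min\{n^{-4d/(4d+q)},\,n^{-1/2}t^{-3}\}.
$$

Let $\lambda_1=\cosh(tx/2)$ and $\lambda_0=\cosh\{(1-\eta)tx/2\}$, and define $a(x)>0$ by

$$
\cosh a(x)=\frac{(1+\eta)\lambda_1}{\lambda_0-\eta}. \tag{6.11}
$$

Then $\cosh a-1=\{\lambda_1-\lambda_0+\eta(1+\lambda_1)\}/(\lambda_0-\eta)$ lies between $c\eta$ and $C\eta$, and its derivative in $x$ is $O(\eta)$. Thus $|a|+|a'|\le C\sqrt\eta$.

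For signs $\omega=(\omega_l)$ indexed by the cubes, consider the laws

$$
\begin{aligned}
P_0&:\quad\boldsymbol\beta_0=(1-\eta)t\mathbf e_1,\quad\rho=\eta,\quad\alpha=0;\\
P_\omega&:\quad\boldsymbol\beta_0=t\mathbf e_1,\quad\rho=0,\quad\alpha=\omega_la(x)\text{ on the }l\text{th small cube}.
\end{aligned}
$$

The small cubes are at least $1/(2N)$ apart. On their union, $\alpha$ therefore has $d$-Hölder constant at most $C\sqrt\eta N^d\le C\sqrt{c_0}$, and it extends to $[0,1]^q$ with the same constant. By (2.2), all cell probabilities are bounded below. So all these laws belong to $\mathcal P_d(t)$.

By (2.2), the conditional probability of discordance is $(\lambda_0-\eta)/(1+\lambda_0)$ under $P_0$, and $\lambda_1/(\cosh a+\lambda_1)$ under $P_\omega$. These are equal by (6.11). Given discordance, the mean of $S$ is $H(tx,\eta)$ under $P_0$ and $H(tx,0)$ under $P_\omega$. Given concordance, the mean of $Y_1+Y_2-1$ is $0$ under $P_0$ and $\omega_l\tanh a$ under $P_\omega$.

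Consequently, $dP_\omega/dP_0=1+A+\omega_lB$ on the $l$th cube, where

$$
A=\frac{S\{H(tx,0)-H(tx,\eta)\}}{1+SH(tx,\eta)},\qquad B=(Y_1+Y_2-1)\tanh a(x).
$$

We have $AB=0$ and $E_0(A|\mathbf Z)=E_0(B|\mathbf Z)=0$. Moreover, $|A|\le C\eta t^3$ by (6.2), and $B^2\le C\eta$.

Let $\overline P$ be the average of $P_\omega^n$ over uniformly distributed signs. With $\omega'$ an independent copy of $\omega$,

$$
\begin{aligned}
1+\chi^2(\overline P,P_0^n)&=E_{\omega,\omega'}\Big(1+E_0A^2+N^{-q}E_0B^2\sum_l\omega_l\omega_l'\Big)^n\\
&\le\exp(Cn\eta^2t^6+Cn^2\eta^2N^{-q})\le\exp(Cc_0^2).
\end{aligned}
$$

For small $c_0$, the total variation distance is at most $1/2$. The two values of $\boldsymbol\beta_0$ are $t\eta$ apart. Hence every estimator has error at least $t\eta/2$, with probability at least $1/4$, under one of these laws.

Next take $\alpha=0$ and $\rho=0$, and compare the coefficients $t\mathbf e_1$ and $(t-c_0n^{-1/2})\mathbf e_1$. The $\chi^2$ divergence for one cluster is at most $Cc_0^2/n$. The same argument gives the lower bound $c_0n^{-1/2}/2$. Since $r_n(t)$ is at most a constant multiple of $\max(n^{-1/2},t\eta)$, part (ii) follows.

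Finally, $\min(t\epsilon_n,n^{-1/2}t^{-2})$ is largest at $t=(\sqrt n\epsilon_n)^{-1/3}\in[n^{-1/6},1]$. Its value there is $n^{-1/6}\epsilon_n^{2/3}$, which is the stated minimax rate. □

**Proof of Theorem 4.1.**

We begin with a lemma. It combines the linear dependence argument of Chamberlain (2010) with a random step function of the kind used by Robins and Ritov (1997).

**Lemma 6.3.** *Let $\mathbf Y$ take $N$ values, with a probability vector $\mathbf P(a,\delta)$ that is continuous for $a\in I$ and $\delta$ near $\delta_0$. If the coordinates of $\mathbf P(\cdot,\delta_0)$ are linearly independent on $I$, then $\delta$ is not estimable at $\delta_0$.*

*Proof.* Choose $a_1,\ldots,a_N\in I$ so that the vectors $\mathbf P(a_l,\delta_0)$ form a basis. For $\delta_1$ near $\delta_0$, the system

$$
\sum_l\pi_l\mathbf P(a_l,\delta_1)=N^{-1}\sum_l\mathbf P(a_l,\delta_0)
$$

has a positive solution. Summing the coordinates gives $\sum_l\pi_l=1$.

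Divide $[0,1]$ into $n^3$ equal intervals, and draw the values of $\alpha$ on them independently from $\{a_l\}$. Use the weights $1/N$ under $\delta_0$ and $\pi_l$ under $\delta_1$. The two mixture laws of the data agree on the event that no two $\mathbf W_i$ share an interval. Their total variation distance is therefore at most $1/n$. □

For binary responses, the four cell probabilities are an invertible linear transformation of

$$
1,\quad\mu_1,\quad\mu_2,\quad\mu_1\mu_2+\rho\sigma_1\sigma_2. \tag{6.12}
$$

It suffices to show that these functions of $a$ are linearly independent.

(i) Suppose that they are dependent on $I$, and hence on $R$. The first three are independent, since $\mu_1$ and $\mu_2$ are rational in $e^a$ with distinct poles. The identity $\mu_1(1-\mu_2)=e^{\delta_0}\mu_2(1-\mu_1)$ puts $\mu_1\mu_2$ in their span. Thus

$$
\rho(a,\delta_0)\sigma_1\sigma_2=b_0+b_1\mu_1+b_2\mu_2.
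$$

Letting $a\to\pm\infty$ gives $b_0=0$ and $b_2=-b_1$. Since $\mu_1-\mu_2=2\sigma_1\sigma_2\sinh(\delta_0/2)$, the correlation is constant, a contradiction.

(ii) Linear dependence passes to limits, because the coefficient vectors can be normalized. Suppose that (6.12) is dependent along a sequence of nonzero $\delta\to0$. Replace $\mu_2$ by $(\mu_1-\mu_2)/\delta$ and take limits. Then $1$, $F$, $F'$ and $(1-\rho)F^2+\rho F$ are dependent.

As $1,F,F^2$ are independent, $F'$ is a polynomial in $F$ of degree at most two. This holds on $I$ and hence on $R$. The polynomial vanishes at $0$ and $1$, since otherwise $F'$ would have a nonzero limit at $-\infty$ or $\infty$. Thus $F'=bF(1-F)$ and $F$ is logistic, a contradiction. □

**Proof of Theorem 4.2.**

Here $\mu_j=\mu(\theta_j)$ and $\sigma_j^2=V(\mu_j)$.

(i) Let $V[x,y]=v_0+v_1(x+y)/2+v_2xy$ and $k=v_1^2/4-v_0v_2$. Using $d\sigma_1/d\theta_1=V'(\mu_1)\sigma_1/2$, we find

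$$
\frac{\partial}{\partial\theta_1}\frac{\mu_1-\mu_2}{\sigma_1\sigma_2}=\frac{V[\mu_1,\mu_2]}{\sigma_1\sigma_2},\qquad\frac{\partial}{\partial\theta_1}\frac{V[\mu_1,\mu_2]}{\sigma_1\sigma_2}=k\,\frac{\mu_1-\mu_2}{\sigma_1\sigma_2}.
$$

At $\theta_1=\theta_2$ the two ratios are $0$ and $1$, so they equal $s(\delta)$ and $s'(\delta)$. Hence the conditional means of $Y_1-Y_2$ and $V[Y_1,Y_2]$ are $\sigma_1\sigma_2s(\delta)$ and $\sigma_1\sigma_2\{s'(\delta)+v_2\phi\rho\}$. This proves that (4.1) has mean zero.

Consider the mean of (4.1) as a function of the candidate value of $\delta$. It equals $E(\sigma_1\sigma_2)$ times a smooth function that does not involve $\alpha$. Since $s'^2-ks^2=1$, the derivative of that function at the true value is $-\{1+v_2\phi\rho s'(\delta)\}$. The slope is thus bounded away from zero near $\delta_0$. The sample mean of (4.1) is within $O_p(n^{-1/2})$ of its expectation, uniformly in the candidate value. Minimizing its absolute value near $\delta_0$ therefore gives a root-$n$ estimator.

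(ii) Put $\tau=\phi\rho$. The moments of order at most two are

$$
1,\quad\mu_1,\quad\mu_2,\quad\mu_1^2+\phi\sigma_1^2,\quad\mu_2^2+\phi\sigma_2^2,\quad\mu_1\mu_2+\tau\sigma_1\sigma_2. \tag{6.13}
$$

Their Gram determinant on $I$ is a polynomial in $(\phi,\tau)$. Suppose that it is the zero polynomial along a sequence of nonzero $\delta\to0$. We derive a contradiction, working in the variable $x=\mu(a)$.

Take $\phi=\tau=0$. Forming $(\mu_1-\mu_2)/\delta$, $(\mu_1^2-\mu_2^2)/\delta$ and $(\mu_1-\mu_2)^2/\delta^2$, and passing to the limit, shows that

$$
1,\ x,\ x^2,\ V,\ xV,\ V^2\quad\text{are linearly dependent.} \tag{6.14}
$$

Next fix $\phi$ and let $\tau\to\infty$, which replaces the last function in (6.13) by $\sigma_1\sigma_2$. A Taylor expansion gives

$$
\delta^{-2}\{\sigma_1\sigma_2-(\mu_1-\mu_2)/\delta\}\to\frac{\mu^{(3)}}{12}-\frac{\ddot\mu^2}{8\dot\mu}=\frac{2V^2V''-VV'^2}{24}.
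$$

The difference of the fourth and fifth functions, divided by $\delta$, tends to $2xV+\phi VV'$. So for each $\phi$ there is $(b_1,b_2,b_3)\ne0$ such that

$$
b_1V+b_2(2xV+\phi VV')+b_3(2V^2V''-VV'^2)\quad\text{is a polynomial.} \tag{6.15}
$$

Since $V$ is not a polynomial of degree at most two, (6.14) leaves two cases. In both, (6.15) persists under analytic continuation.

In the first case, $V$ is a ratio of polynomials of degrees at most two and one, with a simple pole. For $\phi=1$, the three terms in (6.15) have poles of exact orders $1$, $3$ and $5$. This is impossible.

In the second case, $V=\ell\pm\sqrt{g}$, where $\ell$ and $g$ are polynomials of degrees at most one and two, and $g$ has a simple complex zero $x_0$. With $u=x-x_0$, we have $V=v+bu^{1/2}+O(u)$ and $b\ne0$. Then $2V^2V''-VV'^2$ is asymptotic to $-v^2bu^{-3/2}/2$ if $v\ne0$, and to $-3b^3u^{-1/2}/4$ if $v=0$. For $\phi=0$ the other terms in (6.15) are bounded near $x_0$, so $b_3=0$. But then $(b_1+2b_2x)V$ is a polynomial and $V$ is rational. This is also impossible.

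Hence, for every small $\delta_0\ne0$ and almost every $(\phi,\rho)$, the functions (6.13) are independent on $I$. By analyticity, they are independent on every subinterval.

Fix $a_0\in I$, and choose six points in the plane that do not lie on a conic. After an invertible affine map, the uniform law on them has the mean and covariance prescribed at $(a_0,\delta_0)$. Weights on these points correspond to the six moments through an invertible linear map. For $(a,\delta)$ near $(a_0,\delta_0)$, the moments (6.13) therefore determine a positive, continuous probability vector. Its coordinates at $\delta_0$ are linearly independent, and Lemma 6.3 applies on a subinterval around $a_0$. □
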